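# Generalized Monotonicity of a Separable Product of Operators under Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a separable product of multivalued operators is quasimonotone on every feasible set of a system of $r$ linear equations with variable right-hand side. For factors defined on open intervals, a rational system and a nondegeneracy assumption, we give a necessary and sufficient condition which presupposes no regularity, and we show that the product is then pseudomonotone on these sets. Each factor is differentiable almost everywhere up to an additive function, and we determine the systems for which additive terms can occur. For the single equation $\sum x_i=b$ in at least three variables, the condition has a Möbius symmetry, which accounts for the form of the monotonicity index of Crouzeix and Hassouni. For factors on open convex sets of arbitrary linear spaces, at most $r+1$ fail to be monotone, provided that $r\leqslant 1$ or that the factors have measurable selections on lines.

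**Mathematics Subject Classifications (2020).** 47H04, 47H05, 26B25, 39B62, 90C26.

**Key words:** generalized monotonicity, separability, linear constraints, monotonicity index, additive functions, Möbius transformations.

## 1. Introduction

Let $I_1,\dots,I_p$ be nonempty open intervals and let $F_i$ be a multivalued operator on $I_i$ with nonempty values in $\mathbb R$. The separable product $F$ is defined on $C=I_1\times\cdots\times I_p$ by
$$F(x)=F_1(x_1)\times\cdots\times F_p(x_p).$$
Let $L$ be a linear subspace of $\mathbb R^p$ of codimension $r$. Consider all $x,y\in C$ with $y-x\in L$, and all $x^*\in F(x)$, $y^*\in F(y)$. We call $F$

*monotone along $L$* if $\langle y^*-x^*,y-x\rangle\geqslant0$;

*pseudomonotone along $L$* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$;

*quasimonotone along $L$* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\geqslant0$.

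When $L=\ker A$, these are the usual properties on the set $\{x\in C:Ax=b\}$, required for every $b$.

The case $L=\mathbb R^p$ is well understood. Debreu and Koopmans [9] and Crouzeix and Lindberg [7] treated separable sums of functions. Crouzeix and Hassouni treated continuous operators [5], then arbitrary multivalued ones [6]. They proved that a quasimonotone product of at least two nonnull factors is pseudomonotone, that at most one factor is not monotone, and that an inequality between monotonicity indices decides quasimonotonicity. Later work concerns more general spaces [2] and the weaker notions of star quasiconvexity and star monotonicity [11, 12].

In resource allocation and in network equilibrium, however, a separable operator comes with constraints which couple the variables (see [1] for a recent nonmonotone setting). Only the directions of $L$ then matter, and the theorem of [6] no longer applies. For instance,
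$$F(x)=(-1-x_1,\ 1-x_2,\ x_3),\qquad x\in(-\tfrac12,\tfrac12)^3,$$
has two decreasing factors and is pseudomonotone along $\{h:h_1+h_2+h_3=0\}$. Generalized convexity on an affine subspace was studied for smooth functions in [4]. We have found no treatment of the question considered here: *which separable products are quasimonotone along $L$?*

We use two nondegeneracy assumptions.

**(H1)** For each $i$ there is $w\in L$ with $w_i\neq0$.

**(H2)** For each $i$ there are $g\in L$, $x\in C$ and $x^*\in F(x)$ with $g_i=0$ and $\langle x^*,g\rangle\ne0$.

The first says that the constraints fix no variable. The second excludes one-dimensional problems in disguise. A factor is *constant* if its range is a single point; (H2) holds when $\dim L\geqslant2$ and no factor is constant. For $L=\mathbb R^p$, it says that at least two factors are nonnull. We call $L$ *rational* if it is spanned by rational vectors.

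Assume (H1) and (H2), and let $L$ be rational. We prove the following.

* If $F$ is quasimonotone along $L$, then $F_i=\Psi_i+\alpha_i$, where $\arctan\Psi_i+Kt$ is monotone for some $K$ and $\alpha_i$ is additive (Theorem 3.4).
* Nonmeasurable factors occur for some product if and only if the forms $h_1^2,\dots,h_p^2$ are linearly dependent on $L$ (Corollary 3.5). For flows in a connected bridgeless network, this means that two arcs form a cut.
* Quasimonotonicity along $L$ is equivalent to pseudomonotonicity along $L$, and to the above decomposition together with a first-order inequality (Theorem 4.2).
* For $L=\{h:\sum h_i=0\}$ and $p\geqslant3$, the property is preserved by a common increasing Möbius transformation of the values, when each factor stays on one side of the pole. For $p=3$, no other strictly increasing transformation always preserves it (Theorems 5.1 and 5.2).

The first and third statements hold for every real subspace, with $\alpha=0$, when the factors have measurable selections. We leave open the case of an irrational subspace with nonmeasurable factors. For factors of several variables we bound the number of nonmonotone factors (Theorem 6.1), but give no characterization.

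The first-order inequality is the classical necessary condition for differentiable maps [10]. It is sufficient for continuously differentiable maps without zeros, and needs a supplement at zeros in general [3]. Here the differentiability is derived, and no supplement is needed. Decompositions into a regular part and an additive part are familiar from de Bruijn's difference property [8], Ng's theorem on Wright-convex functions [13] and the theory of ridge functions [14]; those results are not used below.

Section 2 recalls the monotonicity index and collects facts about one variable. Section 3 determines the structure of the factors, and Section 4 contains the characterization. Section 5 is devoted to one constraint, and Section 6 to factors of several variables.

## 2. The Monotonicity Index and Regular Operators

Following [6, Theorem 3.1], an operator is *$k$-monotone* if it is pseudomonotone and
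$$\frac1{\langle x^*,y-x\rangle}-\frac1{\langle y^*,y-x\rangle}\geqslant k\quad\text{whenever }\langle x^*,y-x\rangle>0 .$$
Its *monotonicity index* $m$ is the supremum of these $k$, or $-\infty$ if there is none. The operator is monotone if and only if $m\geqslant0$ [6, Corollary 3.2].

A real function $f$ on an interval is *hypomonotone* if $f(t)+Mt$ is nondecreasing for some $M$. Such a function is differentiable almost everywhere and satisfies $f(b)-f(a)\geqslant\int_a^bf'$ for $a<b$. It remains hypomonotone when a nondecreasing Lipschitz function is applied to its values.

We call an operator $\Psi$ on an open interval *regular* if there is $K$ such that
$$\arctan a^*-\arctan b^*\leqslant K(b-a)\quad\text{whenever }a<b,\ a^*\in\Psi(a),\ b^*\in\Psi(b).\tag{2.1}$$
A regular operator may be unbounded near an interior point, as is the example which follows Theorem 3.3 in [6]. If $\Psi$ is regular, so is $t\mapsto h\Psi(x+th)+c$ for $h\neq0$.

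LEMMA 2.1. *Let $\Psi$ be regular and let $\psi$ be a selection of $\Psi$.*

(i) *$\psi$ has one-sided limits in $[-\infty,\infty]$, and $\psi(t-)\leqslant t^*\leqslant\psi(t+)$ for all $t^*\in\Psi(t)$. It is hypomonotone on every interval where it is bounded.*

(ii) *The set $D(\Psi)$ where $\psi$ is differentiable has full measure and does not depend on $\psi$. On this set $\Psi$ is single-valued, with a derivative $\Psi'$ which does not depend on $\psi$.*

(iii) *If $\Psi$ is not monotone, then $\Psi'<0$ somewhere. If $\Psi$ is not constant, it takes at least two values on $D(\Psi)$.*

*Proof.* The function $\arctan\psi$ is hypomonotone, which gives (i) and the differentiability almost everywhere. The inequalities in (i) squeeze every selection between the one-sided limits of $\psi$. This gives the rest of (ii) and the second part of (iii). For the first part, integrate the derivative of $\arctan\psi$. □

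PROPOSITION 2.2. *If $\Psi$ is regular, then*
$$m(\Psi)=\inf\,[\,\Psi'(t)/\Psi(t)^2:\ t\in D(\Psi),\ \Psi(t)\ne0\,].$$

*Proof.* Letting $y$ tend to $x$ in the definition gives $\leqslant$. Conversely, let $k$ be a real lower bound of the quotients. Let $\psi$ be a selection and let $\varphi(t)=h\psi(x+th)$, $t\in[0,1]$, satisfy $\varphi(0)>0$.

On an interval $[0,t_1]$ where $\varphi$ has a positive lower bound, $-1/\varphi$ is hypomonotone with derivative at least $k$ almost everywhere. Hence $1/\varphi(0)-1/\varphi(t_1)\geqslant kt_1$, and $\varphi(t_1)\geqslant\beta=(1/\varphi(0)+|k|)^{-1}$. By regularity, $\varphi$ stays above $\beta/2$ for a fixed time after taking a value at least $\beta$. The argument therefore reaches $t_1=1$ in finitely many steps. □

LEMMA 2.3. *Let $\phi$ be Lebesgue measurable on an open interval. Assume that $a<b$, that $\phi(a)>c>\phi(b)$, and that $\phi^{-1}(c)$ is a null set. Then for almost every small $\eta>0$ there is $y$ with $\phi(y)>c>\phi(y+\eta)$.*

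*Proof.* Let $U=\{\phi>c\}$. If $U$ is null in a right neighbourhood of $a$, take $y=a$. If $U$ has full measure in a left neighbourhood of $b$, take $y=b-\eta$. Otherwise there are $a'<b'$ at which $U$ has density $1$ and $0$ respectively. For small $\eta$,
$$\int_{a'}^{b'}\big(1_U(y)-1_U(y+\eta)\big)\,dy=|U\cap(a',a'+\eta)|-|U\cap(b',b'+\eta)|>0 .$$
So $y\in U$ and $y+\eta\notin U$ on a set of positive measure, and almost every such $y$ is suitable. □

Only countably many levels $c$ are excluded by the last assumption of the lemma.

## 3. The Structure of the Factors

Up to Theorem 3.4 we assume that (H1) and (H2) hold and that $F$ is quasimonotone along $L$. The first proposition tests one factor against the others. The device of cutting a descent into equal steps is taken from [6, Proposition 4.4].

PROPOSITION 3.1. (i) *If $L$ is rational, then for each $i$ and each $e>0$ there is $K$ such that $F_i$ satisfies (2.1) for the pairs with $b-a\in\mathbb Qe$.*

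(ii) *If every factor has a measurable selection, then every factor is regular, whether $L$ is rational or not.*

*Proof.* We say that $F_j$ has a *step of length $\eta$ at level $c$*, with constant $\rho\geqslant0$, if there are $y$, $y^*\in F_j(y)$ and $z^*\in F_j(y+\eta)$ with
$$\eta y^*\geqslant\eta c-\rho\eta^2,\qquad \eta z^*\leqslant\eta c+\rho\eta^2 .$$
Exchanging the endpoints gives a step of length $-\eta$. Steps of length $0$ always exist.

(i) Fix $i$. Choose rational $w,g\in L$ and $x^*\in F(x)$ with $w_i=1$, $g_i=0$ and $\langle x^*,g\rangle>0$. For $j\ne i$, take a selection $\phi_j$ with $\phi_j(x_j)=x_j^*$, and set $X_j=I_j\cap(x_j+\mathbb Qe)$.

(a) *Levels.* Call $j$ *rising* if $\phi_j$ is nondecreasing on $X_j$. In that case extend $\phi_j|_{X_j}$ to a nondecreasing function on $I_j$. Let $c_j$ be its value at a point of differentiability $\xi_j$, taken on the side of $x_j$ which gives $g_jc_j\geqslant g_jx_j^*$. Choosing $y\in X_j$ within $|\eta|$ of $\xi_j$, we obtain steps at level $c_j$ of every small length $\eta\in\mathbb Qe$. One constant $\rho$ serves for all rising indices.

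Otherwise call $j$ *falling*, and take $a_j<b_j$ in $X_j$ with $\phi_j(a_j)>\phi_j(b_j)$. For every $c_j$ strictly between these two values and every integer $n\neq0$, an equal subdivision of $[a_j,b_j]$ contains a step of length $(b_j-a_j)/n$ at level $c_j$, with constant $0$.

Let $\gamma=\sum_{j\neq i}g_jc_j$. If $g_j=0$ for all falling $j$, then $\gamma>0$, and we fix all the levels. Otherwise choose a falling $q$ with $g_q\neq0$. Fix the other levels, and let $c_q$ vary in a nondegenerate compact interval of permitted levels on which $\gamma\neq0$.

(b) *Directions.* For $u\in\mathbb R$, put
$$c_i=u,\qquad \theta=\langle c,w\rangle/\gamma,\qquad h=w-\theta g .$$
Then $h\in L$, $h_i=1$, $\langle c,h\rangle=0$ and $\|h\|^2\leqslant M(1+u^2)$, with $M$ independent of $u$ and $c_q$.

When $q$ is present, $\theta$ is a nonconstant continuous function of $c_q$, except for at most one value of $u$. For every other $u$ we choose $c_q$ so that $\theta$ is rational. In both cases $h_j$ is rational for all falling $j$.

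(c) *The test.* Let $K=\rho M+1$. Suppose that $a<b$, $b-a\in\mathbb Qe$, $a^*\in F_i(a)$, $b^*\in F_i(b)$ and
$$\arctan a^*-\arctan b^*>2K(b-a).\tag{3.1}$$
Cut $[a,b]$ into $n!$ intervals of length $\tau=(b-a)/n!$. Choose a value of $F_i$ at each node, with $a^*$ and $b^*$ at the ends, and let $\vartheta_0,\dots,\vartheta_{n!}$ be their arctangents. The set
$$U_n=\bigcup_l\,\{\vartheta:\ \vartheta_{l+1}+K\tau<\vartheta<\vartheta_l-K\tau\}\subset(-\pi/2,\pi/2)$$
has measure at least $\arctan a^*-\arctan b^*-2K(b-a)>0$. Hence there is a nonexceptional $u$ such that $\arctan u\in U_n$ for infinitely many $n$. Along these $n$ we have values $y_i^*\in F_i(y_i)$ and $z_i^*\in F_i(y_i+\tau)$ with
$$y_i^*\geqslant u+K(1+u^2)\tau+o(\tau),\qquad z_i^*\leqslant u-K(1+u^2)\tau+o(\tau).$$

Take a rational $\theta_n$ within $\tau^2$ of $\theta$, equal to $\theta$ if $\theta$ is rational, and put $h^n=w-\theta_ng$. For falling $j$ we have $h_j^n=h_j$. If this number is not zero, $(b_j-a_j)/(\tau h_j)$ is an integer for large $n$. So, for large $n$, every $F_j$ with $j\ne i$ has a step of length $\tau h^n_j$ at level $c_j$.

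Together these steps give $y^*\in F(y)$ and $z^*\in F(y+\tau h^n)$ with
$$\langle y^*,h^n\rangle\geqslant(1+u^2)\tau+o(\tau),\qquad\langle z^*,h^n\rangle\leqslant-(1+u^2)\tau+o(\tau).$$
This contradicts quasimonotonicity. Thus (i) holds with the constant $2K$.

(ii) Repeat the argument with real $w,g$, measurable $\phi_j$ and $X_j=I_j$. A rising factor has steps of every small length. By Lemma 2.3, a falling factor has steps of almost every small length, at all but countably many levels of an interval. Fix such levels with $\gamma\ne0$, and let $Z$ be a null set containing all the exceptional lengths.

Assume (3.1), with $b-a$ such that $w_j(b-a)/n!\notin Z$ for all $n$ and all $j$ with $w_j\ne0$. This excludes only a null set of differences. On the affine space $\{h\in L:h_i=1\}$, the coordinate $h_j$ is either identically $w_j$ or nonconstant. We may therefore choose $h^n$ in this space, within $\tau^2$ of $h$, so that all the required steps exist. The contradiction is the same.

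Hence (2.1) holds for almost every difference $b-a$. Every positive number is the sum of two permitted differences, so (2.1) holds throughout. □

Assume now that $L$ is rational. The constant in Proposition 3.1(i) depends on $e$, and we have to compare incommensurable steps. We do so by spreading them over independent coordinates.

Let $V$ be a finite-dimensional $\mathbb Q$-subspace of $\mathbb R$, with a basis of positive numbers $e_1=1,e_2,\dots,e_N$. We take $V$ large enough for each nonconstant $F_j$ to be nonconstant on $V\cap I_j$. For $z\in\mathbb R^N$, set
$$\nu(z)=\sum_l z_le_l,\qquad\Omega_j=\nu^{-1}(I_j),\qquad\Phi_j(z)=F_j(\nu(z))\quad(z\in\Omega_j\cap\mathbb Q^N).$$
Write $\mathbf e=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The notation $z<z'$ means strict inequality in every coordinate. Changing one coordinate at a time, we obtain from Proposition 3.1(i) a constant $K_V$ such that
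$$\arctan s-\arctan s'\leqslant K_V\,\nu(z'-z)\quad\text{whenever }z<z',\ s\in\Phi_j(z),\ s'\in\Phi_j(z').\tag{3.2}$$

Call $z\in\Omega_j$ *good* if the values of $\Phi_j$ at rational points tending to $z$ have a finite limit $f_j(z)$. Let $G_j$ be the set of good points. By passage to the limit, (3.2) also holds for the values $f_j$ at good points.

Let $\ell_j$ be the orthogonal projection on $L$ of the $j$th unit vector of $\mathbb R^p$. It is not zero, by (H1). For $\mathbf z=(z^1,\dots,z^p)\in\prod G_j$, put
$$T(\mathbf z)=\sum_jf_j(z^j)\ell_j .$$

PROPOSITION 3.2. *Each $G_j$ is residual in $\Omega_j$. Let $G_j'\subset G_j$ be dense in $\Omega_j$.*

(i) *If $F_j$ is not constant, then $f_j$ is not constant on $G'_j$.*

(ii) *For each $i$, there is $\mathbf z\in\prod G_j'$ with $T(\mathbf z)\wedge\ell_i\neq0$.*

*Proof.* Given $\varepsilon>0$, we find in any ball of $\Omega_j$ an open box on which the values of $\Phi_j$ have diameter less than $\varepsilon$. This proves that $G_j$ is residual.

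By (3.2), $\Phi_j$ is bounded above on a small box just below any rational point. It is also bounded below on a small box just above a rational point of the first box. So it is bounded on some box, where $\Phi_j+M\nu$ is nondecreasing for the order $<$ if $M$ is large. Take a long chain of equally spaced rational points, increasing for $<$, in this box. The increment of $\Phi_j+M\nu$ is small between some two consecutive points, and the box between them is suitable.

(i) If $f_j$ is constant on $G_j'$, approach any rational point from above and from below through $G_j'$. Then (3.2) shows that $\Phi_j$ is constant.

(ii) Take $g$ and $x^*$ from (H2). Then $\langle\ell_i,g\rangle=0$ and $\langle T(\mathbf z),g\rangle=\sum g_jf_j(z^j)$. If $g_j\neq0$ for some nonconstant factor, this sum is nonconstant by (i). Otherwise it equals $\langle x^*,g\rangle\neq0$. □

PROPOSITION 3.3. *There are linear forms $\lambda_j$ on $\mathbb R^N$, with $\lambda_j(\mathbf e)=0$, such that*
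$$f_j(z)-f_j(z')=\lambda_j(z-z')\quad\text{whenever }z,z'\in G_j,\ \nu(z)=\nu(z'),\tag{3.3}$$
*and $\sum_j\lambda_j\,v_jh_j=0$ for all $v,h\in L$.*

*Proof.* (i) Let $\kappa\in\ker\nu$ and let $v\in L$ be rational. The sets $G_j'=G_j\cap(G_j-v_j\kappa)$ are residual. For $\mathbf z\in\prod G_j'$, write $T=T(\mathbf z)$ and $T'=T\big((z^j+v_j\kappa)_j\big)$. We claim that
$$T\wedge T'=0.\tag{3.4}$$

If not, some rational $h\in L$ satisfies $\langle T,h\rangle>0>\langle T',h\rangle$. Take rational sequences $z_n^j\to z^j$, $\varepsilon_n\downarrow0$ and $\kappa_n\to\kappa$, with $\nu(\kappa_n)=o(\varepsilon_n)$. Put
$$x_j=\nu(z_n^j),\qquad y_j=\nu(z^j_n+v_j\kappa_n+\varepsilon_nh_j\mathbf e).$$
Then $y-x=\nu(\kappa_n)v+\varepsilon_nh$ belongs to $L$, and $(y-x)/\varepsilon_n\to h$. The projections on $L$ of the values of $F$ at $x$ and at $y$ tend to $T$ and $T'$. For large $n$ this contradicts quasimonotonicity.

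(ii) Fix $i$ and $\kappa$. We show that $\delta=f_i(z^i+\kappa)-f_i(z^i)$ does not depend on $z^i\in G_i\cap(G_i-\kappa)$.

(a) Suppose that some nonconstant $F_j$ has $\ell_j\wedge\ell_i\neq0$. Choose $v$ with $v_i=1$ and $v_j=0$, and freeze $z^l$ for $l\neq i,j$. Then $T'-T=\delta\ell_i+R$, where $R$ is a fixed vector. Write $T\wedge(T'-T)=0$ for two points $z^j$ at which $f_j$ differs, and subtract. We get $\ell_j\wedge(\delta\ell_i+R)=0$, which determines $\delta$.

(b) Suppose that $\ell_j$ is a multiple of $\ell_i$ for every nonconstant $F_j$. Then $T\wedge\ell_i$ does not depend on $\mathbf z$, and it is not zero by Proposition 3.2(ii). Choose $v$ with $v_i=1$, and freeze $z^l$ for $l\neq i$. Then $T'-T=(\delta+\delta_0)\ell_i$ with $\delta_0$ fixed, and (3.4) gives $\delta=-\delta_0$.

Denote the constant by $\lambda_i(\kappa)$. It is additive in $\kappa$, since finitely many residual sets always meet. It is continuous at $0$, since there are boxes on which $f_i$ has arbitrarily small oscillation. So $\lambda_i$ is linear on $\ker\nu$. We extend it to $\mathbb R^N$ by $\lambda_i(\mathbf e)=0$, and (3.3) holds.

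(iii) Return to an arbitrary rational $v\in L$. Now $T'-T$ is the fixed vector $B=\sum v_j\lambda_j(\kappa)\ell_j$, and $T\wedge B=0$ on $\prod G'_j$.

Suppose that $B\neq0$. Then some $\lambda_i$ is not zero, so $F_i$ is not constant. Varying $z^i$ gives $\ell_i\wedge B=0$. Hence $T\wedge\ell_i=0$ on $\prod G_j'$, contrary to Proposition 3.2(ii).

Thus $\sum\lambda_j(\kappa)v_jh_j=\langle B,h\rangle=0$ for $h\in L$. Linearity extends this to all $v\in L$ and all $\kappa\in\mathbb R^N$. □

THEOREM 3.4. *Assume that* (H1) *and* (H2) *hold, that $L$ is rational and that $F$ is quasimonotone along $L$. Then $F_i=\Psi_i+\alpha_i$, where $\Psi_i$ is regular, $\alpha_i:\mathbb R\to\mathbb R$ is additive and vanishes on $\mathbb Q$, and*
$$\sum_i\alpha_i(t)\,v_ih_i=0\qquad(t\in\mathbb R,\ v,h\in L).\tag{3.5}$$

*Proof.* Define $\alpha_i^V$ on $V$ by $\alpha_i^V(\nu(z))=\lambda_i(z)$, $z\in\mathbb Q^N$. Fix a selection $\phi_i$ of $F_i$ on $I_i\cap\mathbb Q$, independent of $V$. By Proposition 3.1(i) with $e=1$, it satisfies (2.1) with a constant $K_1$. So it has one-sided limits at every point of $I_i$. We claim that
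$$\phi_i(a-)\leqslant a^*-\alpha^V_i(a)\leqslant\phi_i(a+)\qquad(a\in V\cap I_i,\ a^*\in F_i(a)).\tag{3.6}$$

Write $a=\nu(z)$ with $z$ rational. Let $q\in I_i$ be rational, $q>a$, and put $d=(q-a)\mathbf 1/(2\nu(\mathbf 1))$. The points $z+d$ and $q\mathbf e-d$ have the same image under $\nu$. A small common translation turns them into good points $z'>z$ and $z''<q\mathbf e$. By (3.2) and (3.3),
$$\arctan a^*\leqslant\arctan f_i(z')+K_V(q-a),$$
$$\arctan f_i(z'')\leqslant\arctan\phi_i(q)+K_V(q-a),$$
$$f_i(z')-f_i(z'')=\alpha_i^V(a)+2\lambda_i(d).$$
Letting $q\downarrow a$ gives the right-hand inequality of (3.6). The left-hand one is symmetric.

Next let $V\subset V'$. As in Proposition 3.2, $\phi_i$ is bounded on some open interval. By (3.6), $\alpha_i^{V'}-\alpha_i^V$ is bounded on the points of $V$ in this interval. This difference is $\mathbb Q$-linear and vanishes on $\mathbb Q$. Every integer multiple of an element of $V$ can be moved into the interval by adding a rational number, so the difference is zero.

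The functions $\alpha_i^V$ therefore define one additive function $\alpha_i$ on $\mathbb R$. By (3.6), $F_i-\alpha_i$ satisfies (2.1) with the constant $K_1$. Proposition 3.3 gives (3.5). □

Write $\alpha(x)=(\alpha_i(x_i))_i$. Every element of a rational $L$ is a real combination of rational vectors of $L$. Hence (3.5) implies
$$\alpha(L)\subset L^\perp.\tag{3.7}$$
On each feasible set, the additive part thus acts as a constant vector.

COROLLARY 3.5. *Let $L$ be rational, with $\dim L\geqslant2$, and assume* (H1).

(i) *If the forms $h_1^2,\dots,h_p^2$ are linearly independent on $L$, then every product which satisfies* (H2) *and is quasimonotone along $L$ has regular factors.*

(ii) *Otherwise some product of nonconstant factors is monotone along $L$ and has a single-valued nonmeasurable factor.*

*Proof.* (i) Take $v=h$ in (3.5).

(ii) Let $\sum c_ih_i^2=0$ on $L$ with $c\neq0$, and let $\beta$ be a discontinuous additive function. By polarization, $\alpha_i=c_i\beta$ satisfies (3.5), hence (3.7). Take $F_i(t)=t+c_i\beta(t)$. □

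EXAMPLE. Let $L$ be the space of circulations of a connected directed graph which has no bridge and has at least two independent cycles. If two arcs $i,j$ form a cut, then $h_i^2=h_j^2$ on $L$. If no two arcs do, Menger's theorem gives for each arc $i$ two cycles with only this arc in common. Evaluating a polarized relation $\sum c_jv_jh_j=0$ on these two cycles gives $c_i=0$. So regularity is automatic exactly for the 3-edge-connected networks.

## 4. Necessary and Sufficient Conditions

Call a decomposition $F_i=\Psi_i+\alpha_i$ *admissible* if each $\Psi_i$ is regular, each $\alpha_i$ is additive and vanishes on $\mathbb Q$, and (3.7) holds. We associate with it the sets of levels and slopes
$$\Gamma_i=\{(\Psi_i(t)+\alpha_i(t'),\ \Psi_i'(t)):\ t\in D(\Psi_i),\ t'\in\mathbb R\}$$
and the condition
$$\sum_i\rho_ih_i^2\geqslant0\quad\text{whenever }(s_i,\rho_i)\in\Gamma_i\text{ for all }i,\ h\in L\text{ and }\langle s,h\rangle=0.\tag{4.1}$$
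When $\alpha=0$, the set $\Gamma_i$ consists of the pairs $(F_i(t),F_i'(t))$.

We shall use one fact from [15, Theorem 1]: if a real function is differentiable at every point of a set whose image is null, then its derivative vanishes almost everywhere on that set.

PROPOSITION 4.1. *Assume* (H2). *If $F$ has an admissible decomposition satisfying (4.1), then $F$ is pseudomonotone along $L$.*

*Proof.* Suppose that $h\in L$, $x^*\in F(x)$, $y^*\in F(x+h)$ and $\langle x^*,h\rangle>0\geqslant\langle y^*,h\rangle$. Let $J=\{i:h_i\neq0\}$. For $i\in J$, take a selection $\psi_i$ of $\Psi_i$ corresponding to $x_i^*$ and $y_i^*$ at the endpoints, and put
$$u_i(t)=\psi_i(x_i+th_i)+\alpha_i(x_i),\qquad\varphi_i=h_iu_i,\qquad\varphi=\sum_{i\in J}\varphi_i .$$
By (3.7), $\varphi(0)>0\geqslant\varphi(1)$. At every point where $\varphi_i$ is differentiable, $(u_i,\varphi_i'/h_i^2)\in\Gamma_i$.

Let $t_0=\inf\{t\in[0,1]:\varphi(t)\leqslant0\}$. Lemma 2.1(i) gives first $\varphi(t_0)\leqslant0$, so that $t_0>0$. It then gives
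$$0\leqslant\sum_{i\in J}\varphi_i(t_0-)\leqslant\varphi(t_0)\leqslant0 .$$
Hence every $\varphi_i$ is left-continuous at $t_0$.

Move the origin to $t_0$. On some interval $[-\delta,0]$ the $\varphi_i$ are bounded and hypomonotone, $\varphi>0$ on $[-\delta,0)$, and $\varphi(0)=0$. Set $s_i=u_i(0)$ for $i\in J$. We distinguish two cases.

(i) *For some $n\in J$ and $c>0$, we have $\varphi_n'\geqslant c$ almost everywhere on a left neighbourhood of $0$.*

Decrease $\delta$ accordingly. Then $\varphi_n$ is strictly increasing, and its generalized inverse
$$\omega(y)=\sup\{t\in[-\delta,0]:\varphi_n(t)\leqslant y\},\qquad y\in[\varphi_n(-\delta),\varphi_n(0)],$$
is nondecreasing and Lipschitz. Let $\chi=\varphi_n-\varphi$. For $t<0$ we have $\chi(t)<\varphi_n(t)$, and $\chi(0-)=\varphi_n(0)$. So $\zeta=\omega\circ\chi$ is defined for $t<0$ near $0$, the function $-\zeta$ is hypomonotone, and $\zeta(0-)=0$.

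We show that $\zeta'\leqslant1$ almost everywhere. This is clear where $\chi'\leqslant0$. For almost every $t$ with $\chi'(t)>0$, the fact quoted above shows that $\omega$ is differentiable at $y=\chi(t)$. If $\omega'(y)=0$, then $\zeta'(t)=0$.

If $\omega'(y)>0$, then $\varphi_n$ is differentiable at $\omega(y)$, with value $y$ and derivative $1/\omega'(y)$. Apply (4.1) to $h$, taking the pair of index $n$ at time $\omega(y)$ and the other pairs of $J$ at time $t$. The orthogonality condition is $y-\chi(t)=0$, and the conclusion is $1/\omega'(y)-\chi'(t)\geqslant0$. Thus $\zeta'(t)\leqslant1$.

It follows that $\zeta(t)-t$ is nonincreasing, so $\zeta(t)\geqslant t$. But at a point of continuity of $\varphi_n$, the inequality $\chi(t)<\varphi_n(t)$ gives $\zeta(t)<t$. This is a contradiction.

(ii) *Case* (i) *does not occur.* Then, for each $j\in J$, there is a sequence in $\Gamma_j$ whose levels tend to $s_j$ and whose slopes have upper limit at most $0$.

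Call $j$ *flat* if $\Gamma_j$ has only one level. By Lemma 2.1(iii), $F_j$ is then constant and the only slope in $\Gamma_j$ is $0$.

Fix $i\in J$ and take $g$ from (H2) for this index. Complete the vector $s$ by choosing pairs $(s_j,\rho_j)\in\Gamma_j$ for $j\notin J$. We define a direction $k\in L$ and a vector of levels $\sigma$.

(a) If some choice gives $\langle s,g\rangle\neq0$, make this choice and put $k=h$, $\sigma=s$.

(b) Otherwise, every $j\notin J$ with $g_j\ne0$ is flat. By (H2), some nonflat $q\in J$ has $g_q\neq0$. Put $k=h-(h_q/g_q)g$, so that $k_q=0$. Obtain $\sigma$ from $s$ by replacing $s_q$ with a different level of $\Gamma_q$.

In both cases
$$k_i=h_i,\qquad\sigma_i=s_i,\qquad\langle\sigma,k\rangle=0,\qquad\langle\sigma,g\rangle\neq0 .$$
Moreover, for each $j\ne i$ there is a sequence in $\Gamma_j$ with levels tending to $\sigma_j$ and slopes of upper limit at most some real number $\bar\rho_j$. We can take $\bar\rho_j=0$ whenever $k_j\neq0$.

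Let $(u,\rho)\in\Gamma_i$. Along these sequences, apply (4.1) to $k-\theta g$, with $\theta$ chosen to satisfy the orthogonality condition. Then $\theta$ tends to $h_i(u-s_i)/\langle\sigma,g\rangle$, and in the limit
$$\rho h_i^2+\frac{h_i^2(u-s_i)^2}{\langle\sigma,g\rangle^2}\sum_{j\neq i}\bar\rho_jg_j^2\geqslant0 .$$

So the bounded hypomonotone function $v=\varphi_i-\varphi_i(0)$ satisfies $v'\geqslant-M|v|$ almost everywhere, for some $M$. Hence $e^{Mt}\max(v,0)$ is nondecreasing. It tends to $0$ as $t\uparrow0$, so $v\leqslant0$ on $[-\delta,0]$. Summing over $i\in J$ gives $\varphi\leqslant0$ there, again a contradiction. □

We can now state the main theorem.

THEOREM 4.2. *Assume* (H1) *and* (H2). *Assume also that $L$ is rational, or that every factor has a measurable selection. The following are equivalent:*

(a) *$F$ is quasimonotone along $L$;*

(b) *$F$ is pseudomonotone along $L$;*

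(c) *$F$ has an admissible decomposition satisfying (4.1).*

*One can take $\alpha=0$ in* (c) *if the factors have measurable selections, or if $L$ is rational and $h_1^2,\dots,h_p^2$ are linearly independent on $L$.*

*Proof.* Proposition 4.1 shows that (c) implies (b), and (b) implies (a).

Assume (a). Theorem 3.4 or Proposition 3.1(ii) gives an admissible decomposition, with $\alpha=0$ in the stated cases. Let $s_i=\Psi_i(t_i)+\alpha_i(t_i')$ and $\rho_i=\Psi_i'(t_i)$, and let $h\in L$ satisfy $\langle s,h\rangle=0$. For small $\varepsilon>0$, choose $x_i\in t_i'+\mathbb Q$ within $\varepsilon^2$ of $t_i$. By (3.7), all the values of $\langle F(x\pm\varepsilon h),h\rangle$ are
$$\pm\,\varepsilon\sum_i\rho_ih_i^2+o(\varepsilon).$$
Quasimonotonicity between $x-\varepsilon h$ and $x+\varepsilon h$ gives (4.1). □

The next corollary replaces the two conclusions of [6, Theorem 5.2(i)], which correspond to $r=0$. We use the conventions $1/0=+\infty$ and $1/(\pm\infty)=0$.

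COROLLARY 4.3. *Assume* (H1) *and* (H2). *Let $F$ be quasimonotone along $L$, with regular factors, and let $N$ be the set of indices of the nonmonotone factors.*

(i) *The space $L_N=\{h\in L:h_i=0\text{ for }i\notin N\}$ has dimension at most $1$. In particular $|N|\leqslant r+1$.*

(ii) *If $|N|=r+1$, then*
$$\sum_{i=1}^p\frac1{m(F_i+y_i)}\leqslant0\qquad\text{for every }y\in L^\perp .$$

(iii) *Every set $N$ with $\dim L_N\leqslant1$ occurs, for affine factors on suitable intervals.*

*Proof.* (i) For $i\in N$, choose a pair in $\Gamma_i$ with $\rho_i<0$. If $\dim L_N\geqslant2$, some nonzero $h\in L_N$ is orthogonal to $s$, contrary to (4.1).

(ii) Adding $y$ does not change the pairing with $L$, so we may take $y=0$. Suppose that the sum is positive. Let $J$ be the set of nonnull factors. For $i\in J$, choose $k_i>m(F_i)$, negative on $N$ and positive on $J\setminus N$, such that $\sum_J1/k_i>0$.

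Proposition 2.2 gives pairs in $\Gamma_i$ with $s_i\neq0$ and $\rho_i<k_is_i^2$. Put $z_i=s_ih_i$. By (4.1), the form $Q(z)=\sum_Jk_iz_i^2$ is nonnegative on a subspace of codimension at most $r$ in the hyperplane $\sum_Jz_i=0$.

This hyperplane is the $Q$-orthogonal complement of the vector $(1/k_i)$, on which $Q$ is positive. So $Q$ has $r+1$ negative squares on the hyperplane, which is a contradiction.

(iii) Choose $s$ with $L_N\cap s^\perp=\{0\}$. For large $M$, the form $M\sum_{i\notin N}h_i^2-\sum_{i\in N}h_i^2$ is positive definite on $L\cap s^\perp$. By compactness, this remains true for nearby $s$. Take $F_i(t)=s_i-t$ for $i\in N$ and $F_i(t)=s_i+Mt$ otherwise, on a small interval around $0$, and apply Theorem 4.2. □

Consider, for example, a 3-edge-connected network with at least two independent cycles and arbitrary nonconstant arc costs. If the costs are quasimonotone on the set of feasible flows for every vector of supplies, then they are regular, and the arcs with nonmonotone cost contain at most one cycle.

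## 5. The Case of One Constraint

In this section $p\geqslant3$ and $L=\{h:\sum h_i=0\}$. A constraint $\sum a_ix_i=b$ with nonzero real coefficients reduces to this one by a change of units.

Assumption (H1) holds. Assumption (H2) says that no $p-1$ factors are equal to one and the same constant. The forms $h_i^2$ are independent on $L$, since for each $i$ two vectors of $L$ have supports meeting only in $i$. Under (H2), therefore, $F$ is quasimonotone along $L$ if and only if its factors are regular and
$$\sum_i\rho_ih_i^2\geqslant0\quad\text{whenever }(s_i,\rho_i)\in\Gamma_i,\quad\sum_ih_i=0,\quad\sum_is_ih_i=0.\tag{5.1}$$
For $p=3$ and distinct levels, this reads
$$\rho_1(s_2-s_3)^2+\rho_2(s_3-s_1)^2+\rho_3(s_1-s_2)^2\geqslant0,\tag{5.2}$$
from which the example of the introduction is easily checked. The two linear equations in (5.1) can be combined with each other, and this produces a symmetry.

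THEOREM 5.1. *Assume* (H2). *Let $\mu(s)=(as+b)/(cs+d)$ with $ad-bc>0$. Assume that $cs+d$ has a constant nonzero sign on the range of each $F_i$; this sign may depend on $i$. Then $F$ is quasimonotone along $L$ if and only if the product of the operators $\mu\circ F_i$ is.*

*Proof.* The assumptions are also satisfied by $\mu^{-1}$ and the new product, so one implication suffices.

On each side of the pole, $\arctan\circ\,\mu\circ\tan$ is increasing and Lipschitz, because its derivative at $\arctan s$ is
$$\frac{(ad-bc)(1+s^2)}{(as+b)^2+(cs+d)^2}.$$
So $\mu\circ F_i$ is regular. Its levels and slopes are the pairs $(\mu(s_i),\mu'(s_i)\rho_i)$ with $(s_i,\rho_i)\in\Gamma_i$.

Put $k_i=(cs_i+d)h_i$. Then
$$\sum k_i=c\sum s_ih_i+d\sum h_i,\qquad\sum\mu(s_i)k_i=a\sum s_ih_i+b\sum h_i,$$
and
$$\sum\mu'(s_i)\rho_ik_i^2=(ad-bc)\sum\rho_ih_i^2 .$$
Thus (5.1) holds for the new product. □

THEOREM 5.2. *Let $p=3$ and let $\mu$ be strictly increasing on an open interval $U$. Assume that, whenever a product of affine factors with values in $U$ is quasimonotone along $L$, so is the product of the operators $\mu\circ F_i$. Then $\mu$ is the restriction of a Möbius transformation.*

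*Proof.* Take distinct $s_1,s_2,s_3\in U$ and nonzero $\rho_i$ for which (5.2) is strict. On a small interval, the factors $s_i+\rho_it$ form a product which is quasimonotone along $L$. Their images under $\mu$ are nonconstant, hence regular.

We may choose $\rho_1<0$. The function $\mu(s_1+\rho_1t)$ is then both decreasing and hypomonotone near $0$. So $\mu$ is locally Lipschitz.

Let now the $s_i$ be points of differentiability of $\mu$. Apply (5.2) to the transformed factors and let $\rho$ vary. We find that the vector with coordinates $\mu'(s_i)(\mu(s_j)-\mu(s_l))^2$ is a multiple of the vector with coordinates $(s_j-s_l)^2$, where $\{i,j,l\}=\{1,2,3\}$.

Fix $s_2,s_3$ with $\mu'(s_2)>0$; then $\mu'(s_3)>0$ as well. Compare the second and third coordinates and take square roots. For almost every $s$,
$$\sqrt{\mu'(s_2)}\ \frac{\mu(s)-\mu(s_3)}{s-s_3}=\sqrt{\mu'(s_3)}\ \frac{\mu(s)-\mu(s_2)}{s-s_2}.$$
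By continuity this holds for all $s\ne s_2,s_3$. Solving for $\mu(s)$ gives the result. □

*Remark.* This symmetry explains the reciprocals in the definition of $k$-monotonicity. An unconstrained product becomes a product along $\{\sum h_i=0\}$ when one adds a slack variable with the factor $F_0=0$. The map $\mu(s)=-1/s$ sends the value of this factor to infinity.

For regular factors of constant nonzero sign, the substitution $k_i=s_ih_i$ accordingly turns the unconstrained condition (4.1) into
$$\sum_i(-1/F_i)'\,k_i^2\geqslant0\quad\text{whenever }\sum_ik_i=0 .$$
By Proposition 2.2, the infimum of $(-1/F_i)'$ is $m(F_i)$. The index criterion of [6] is the condition for the form $\sum m(F_i)k_i^2$ to be nonnegative on this hyperplane. It is thus the limiting case of Theorem 5.1 in which the pole is the value of a constant factor.

## 6. Factors of Several Variables

Let now $E_i$ be a real linear space, and let $C_i\subset E_i$ be a nonempty convex set which meets every line in an open interval, possibly empty. Let $F_i$ be an operator on $C_i$ with nonempty values in the dual of $E_i$. Given linear maps $A_i:E_i\to\mathbb R^r$, put
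$$L=\Big\{h\in\prod E_i:\ \sum A_ih_i=0\Big\}.$$
The definitions of Section 1 are unchanged. A *section* of $F_i$ is an operator of one variable $t\mapsto\langle F_i(x_i+td_i),d_i\rangle$.

THEOREM 6.1. *Let $F$ be quasimonotone along $L$. Assume that every section of every factor has a measurable selection, or that $r\leqslant1$. Then at most $r+1$ factors are not monotone.*

*Proof.* Suppose that $r+2$ factors are not monotone. Choose a nonmonotone section of each, with direction $d_i$, and freeze the remaining variables. The product of these sections is quasimonotone along
$$L'=\Big\{h\in\mathbb R^{r+2}:\ \sum h_iA_id_i=0\Big\},\qquad\dim L'\geqslant2 .$$

(i) *The measurable case.* After a change at two points, each section has a measurable selection $\phi_i$ which is not nondecreasing. Choose a level $c_i$ as in Lemma 2.3, and a nonzero $h\in L'$ with $\langle c,h\rangle=0$. For almost every small $\tau>0$, the lemma gives points $y_i$ such that
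$$h_i\phi_i(y_i)>h_ic_i>h_i\phi_i(y_i+\tau h_i)\quad\text{whenever }h_i\neq0 .$$
Adding these inequalities contradicts quasimonotonicity.

(ii) *The case $r=0$.* This is in [6]. It also follows from Corollaries 3.5(i) and 4.3(i), with $L'=\mathbb R^2$.

(iii) *The case $r=1$.* Rescale the three directions so that each $A_id_i$ is $0$ or $1$. If two of these numbers are $0$, we are in case (ii). If all are $1$, Corollaries 3.5(i) and 4.3(i) give a contradiction.

There remains $L'=\{h:h_1+h_2=0\}$. The sections are nonconstant, so Theorems 3.4 and 4.2 apply, and (3.5) gives $\alpha_3=0$ and $\alpha_2=-\alpha_1$. If $\alpha_1=0$, Corollary 4.3(i) gives a contradiction.

Otherwise $\Gamma_1$ contains pairs with a fixed slope and unbounded levels $s_1$. Fix a pair in $\Gamma_2$, and a pair in $\Gamma_3$ with $\rho_3<0$. Apply (4.1) to
$$h=\Big(\frac{-s_3}{s_1-s_2},\ \frac{s_3}{s_1-s_2},\ 1\Big)$$
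and let $|s_1|\to\infty$. We obtain $\rho_3\geqslant0$, a contradiction. □

*Remark.* The bound $r+1$ is attained, by Corollary 4.3(iii). For $r\geqslant2$, measurability cannot be omitted. Take $2r$ real variables, the subspace defined by $h_{2j-1}=h_{2j}$ for $j=1,\dots,r$, and the factors $F_{2j-1}=\beta$, $F_{2j}=-\beta$, where $\beta$ is additive and discontinuous. The product is monotone along $L$, and none of its $2r$ factors is monotone.
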